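# Unique Walrasian Allocation and Polynomial-Time Coordination in Connected K-User MISO Interference Channels with Tradable Interference Rights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat the $K$ links of a multiple-input single-output (MISO) interference channel with single-user decoding as consumers in an exchange economy. Mochaourab and Jorswieck solved this economy for two links and left the general case open. Our goods are rights to interfere. They are held in nonnegative amounts, so that in equilibrium no transmitter exceeds its endowment. We assume that every nonzero cross channel carries a positive endowment and that the network is strongly connected.

We prove that the Walrasian allocation exists and is unique for any number of links and antennas and any noise levels. Gross substitutability, on which the two-user proof rests, already fails for three links. We replace it by an identity which shows that the market is monotone jointly in the square roots of the prices and in the beamforming vectors scaled by these roots.

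The identity gives three coordination mechanisms. A local adjustment process with a small enough step converges globally. An arbitrator who sees no channel vector reaches accuracy $\epsilon$ in $O(K^2\log(C/\epsilon))$ rounds, where $C$ depends only on $K$, the endowments and the noise. With full information, time polynomial in the input length and $\log(1/\epsilon)$ suffices.

If the endowments are the noncooperative interference levels, the equilibrium weakly dominates the Nash equilibrium, and no coalition that respects these levels can block it. If they are the largest possible interference levels, it is Pareto optimal in the whole SINR region and lies in the $\alpha$-core of the beamforming game.

## I. Introduction

In the MISO interference channel (IFC), $K$ multi-antenna transmitters serve $K$ single-antenna receivers in a common band. Left alone, each transmitter maximizes its own received power, and the outcome can be very inefficient [2]. Independent links will accept coordination only if it leaves no link, and no group of links, with a better alternative. The operating point should also be reachable without collecting all channels in one place.

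For two links, Mochaourab and Jorswieck [1] met these requirements with a market. They showed that its Walrasian equilibrium is unique, lies in the core, and is found by bisection on a price ratio. They also explained why their goods do not extend to three links [1, Sec. V-A]. This paper establishes uniqueness, core stability and fast coordination for every $K$.

### A. Characterization of the Market Equilibrium

The goods in [1] are the parameters of the efficient two-user beamforming vectors of [3]. For $K$ users, Zhang and Cui [4] describe the Pareto boundary by the $K(K-1)$ interference powers. We take these powers as goods, following Arrow's construction of markets for externalities [5]. The utility of a link then depends only on its own bundle, and existence of an equilibrium is to be expected from general theory [6].

The difficulty lies in uniqueness and computation. The two-user argument uses gross substitutability, as does the classical convergence theory of tâtonnement [7]. For many utility families without this property, computing an equilibrium is PPAD-hard [8]. A beamforming vector changes the interference at several receivers together, so our goods can be complements. In Section V, a three-link example violates both gross substitutability and the revealed preference inequality used in [7].

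Our main result, Theorem 1, is that the market is nevertheless monotone in suitable variables. Let $p_k$ be the price of interference at receiver $k$, and let $\mathbf w_k$ be the beamforming vector of link $k$. In the variables $(\sqrt{p_k},\sqrt{p_k}\,\mathbf w_k)$, the equilibrium conditions form a monotone variational inequality.

One step of the proof combines two price vectors through their geometric mean. This idea comes from linear exchange markets, which are convex in logarithmic prices [9]–[11]. Here the utilities are ratios, and the additional step is to pair the terms of each transmitter with those of the receivers it disturbs.

### B. Coordination to Achieve Points in the Core

Maximizing the sum rate or the proportional-fair utility in the MISO IFC is NP-hard, whereas max-min problems are solvable in polynomial time [12]. Interference pricing [13] gives distributed algorithms whose general guarantee is stationarity of a sum utility [14]. The pairwise updates in [4] aim at necessary conditions for Pareto optimality. The algorithms in [15] reach the Pareto boundary along a prescribed rate profile. These methods do not address deviations by coalitions.

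Coalitions of $K$ links are studied in [16], with cooperation restricted to zero forcing or Wiener filter precoding. The core conditions obtained there involve all subsets of links. For unrestricted beamforming, Scarf's theorem [17] implies that the $\alpha$-core is nonempty, but it gives no polynomial-time algorithm.

To our knowledge, we give the first polynomial-time method for approximating core points of the $K$-user beamforming game without prescribing a precoder family. Once Theorem 1 is available, the algorithmic tools are known ones: the extragradient method [18], [19] and the ellipsoid method with accuracy certificates [20], [21].

*Outline:* Section II gives the channel model, and Section III defines the economy and its core. Section IV contains the monotonicity identity, the uniqueness theorem and the coordination mechanisms. Section V gives the three-link example and discusses the scope of the results. Section VI concludes.

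*Notations:* Vectors are boldface, $(\cdot)^H$ is the Hermitian transpose, and $\bar x$ is the conjugate of a scalar $x$. Complex vector spaces carry the real inner product $\mathrm{Re}\,\mathbf a^H\mathbf b$. In an expression for link $k$, the sum $\sum_\ell$ runs over $\ell\ne k$.

## II. Preliminaries

### A. System and Channel Model

There are $K\ge2$ links, and each transmitter has $N\geq 1$ antennas. The channel from transmitter $k$ to receiver $\ell$ is $\mathbf h_{k\ell}\in\mathbb C^N$, with $\mathbf h_{kk}\neq\mathbf 0$. Transmitter $k$ knows its outgoing channels and uses a vector $\mathbf w_k$ with $\|\mathbf w_k\|\le1$. Receiver $k$ has noise power $\sigma_k^2>0$ and treats interference as noise. We put $\sigma^2=\min_k\sigma_k^2$.

### B. SINR Region

For a profile $\mathbf w=(\mathbf w_1,\dots,\mathbf w_K)$, the signal to interference plus noise ratio (SINR) of link $k$ is

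$$\phi_k(\mathbf w)=\frac{|\mathbf h_{kk}^H\mathbf w_k|^2}{D_k},\qquad D_k=\sigma_k^2+\sum_\ell|\mathbf h_{\ell k}^H\mathbf w_\ell|^2. \tag{1}$$

The SINR region $\Phi$ is the set of achievable SINR tuples. A tuple is Pareto optimal if no other tuple in $\Phi$ is at least as large in every component. We write

$$x_{k\ell}(\mathbf v)=\mathbf h_{k\ell}^H\mathbf v,\qquad s_k(\mathbf v)=\mathrm{Re}\,\mathbf h_{kk}^H\mathbf v, \tag{2}$$

and omit the argument when $\mathbf v=\mathbf w_k$. As usual [22], a phase rotation makes $\mathbf h_{kk}^H\mathbf w_k$ real and nonnegative without changing any SINR.

### C. Game in Strategic Form

In the game with payoffs (1), maximum ratio transmission (MRT), $\mathbf w_k=\mathbf h_{kk}/\|\mathbf h_{kk}\|$, is a dominant strategy [2]. We denote the SINRs at this Nash equilibrium by $\phi_k^{\rm NE}$.

A profile is in the *$\alpha$-core* if no coalition has beamforming vectors that strictly improve all its members, whatever the other links transmit [17].

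## III. Exchange Economy with K Links

### A. Exchange Economy Model

For $k\neq\ell$, link $k$ owns the right to cause interference power $E_{k\ell}\ge0$ at receiver $\ell$. Our results allow general values. Two choices are of particular interest:

$$E_{k\ell}=\frac{|\mathbf h_{k\ell}^H\mathbf h_{kk}|^2}{\|\mathbf h_{kk}\|^2}\ \ \text{(Nash endowments)},\qquad E_{k\ell}=\|\mathbf h_{k\ell}\|^2\ \ \text{(full endowments)}. \tag{3}$$

Each pair $(k,\ell)$ with $E_{k\ell}>0$ is a *good*. For other pairs, all amounts below are zero.

**Assumption 1.** $E_{k\ell}>0$ whenever $\mathbf h_{k\ell}\ne\mathbf 0$, and the directed graph whose arcs are the goods is strongly connected.

For channels with a joint density, both choices in (3) satisfy Assumption 1 almost surely. It is in force throughout, except in Corollary 1(a).

Let $B_k=\sigma_k^2+\sum_\ell E_{\ell k}$ be the noise plus interference at receiver $k$ when all rights are exercised. A *bundle* of consumer $k$ consists of:

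- amounts $c_{k\ell}\ge0$ of outgoing rights, which it uses;
- amounts $r_{\ell k}\ge0$ of incoming rights, which it buys and retires, with $\sum_\ell r_{\ell k}<B_k$.

Its utility is

$$U_k=\frac{\max\{|\mathbf h_{kk}^H\mathbf v|^2:\ \|\mathbf v\|\le1,\ |x_{k\ell}(\mathbf v)|^2\le c_{k\ell}\ \ \forall \ell\ne k\}}{B_k-\sum_\ell r_{\ell k}}. \tag{4}$$

For $K=2$ and Nash endowments, the substitution $c_{k\ell}=\lambda_k\|\mathbf h_{k\ell}\|^2$ recovers the goods $\lambda_k$ and the utilities of [1].

### B. Edgeworth Box and the Core

An *allocation* is a choice of bundles with $c_{k\ell}+r_{k\ell}=E_{k\ell}$ for every good. The allocations form an Edgeworth box with one dimension per good. The profiles available within the box are $\mathcal W=\prod_k\mathcal W_k$, where

$$\mathcal W_k=\{\mathbf v:\ \|\mathbf v\|\le1,\ |x_{k\ell}(\mathbf v)|^2\le E_{k\ell}\ \ \forall\ell\ne k\}. \tag{5}$$

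Each $\mathcal W_k$ is a compact convex neighborhood of the origin.

A coalition $\mathcal C$ *blocks* $\mathbf w$ if there are $\mathbf v_k\in\mathcal W_k$, $k\in\mathcal C$, such that

$$\frac{|\mathbf h_{kk}^H\mathbf v_k|^2}{\sigma_k^2+\sum_{\ell\in\mathcal C\setminus\{k\}}|x_{\ell k}(\mathbf v_\ell)|^2+\sum_{\ell\notin\mathcal C}E_{\ell k}}\ \ge\ \phi_k(\mathbf w) \tag{6}$$

for all $k\in\mathcal C$, with at least one strict inequality. The *core* consists of the unblocked profiles in $\mathcal W$.

With Nash endowments, (6) means that outsiders use MRT and that members raise no interference term above its MRT level. With full endowments, $\mathcal W_k$ is the whole unit ball and the left side of (6) is the worst-case SINR. The core is then contained in the $\alpha$-core.

## IV. Walrasian Equilibrium with K Links

### A. Competitive Market Model

Given prices $\pi_{k\ell}\ge0$, consumer $k$ maximizes (4) subject to

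$$\sum_\ell\pi_{k\ell}c_{k\ell}+\sum_\ell\pi_{\ell k}r_{\ell k}\le\sum_\ell\pi_{k\ell}E_{k\ell}. \tag{7}$$

A *Walrasian equilibrium* consists of prices and optimal bundles that form an allocation. An *equilibrium profile* consists of vectors $\mathbf w_k$ that attain the maxima in (4) for these bundles, with $\mathbf h_{kk}^H\mathbf w_k\ge0$.

The demand has a simple form. Suppose all prices are positive. Let $p_k$ be the lowest price of an incoming good of link $k$, and put $m_k=p_kB_k-\sum_\ell\pi_{k\ell}E_{k\ell}$. A consumer who uses $\mathbf v$ and spends its net proceeds on the cheapest incoming good obtains

$$\frac{p_k|\mathbf h_{kk}^H\mathbf v|^2}{m_k+\sum_\ell\pi_{k\ell}|x_{k\ell}(\mathbf v)|^2}. \tag{8}$$

If $m_k>0$, the maximum of (8) is attained at full power, where (8) is a generalized Rayleigh quotient. The maximizer is the unit vector

$$\mathbf v\ \propto\ \Big(m_k\mathbf I+\sum_\ell\pi_{k\ell}\mathbf h_{k\ell}\mathbf h_{k\ell}^H\Big)^{-1}\mathbf h_{kk}. \tag{9}$$

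This vector gives the demand whenever its net proceeds are nonnegative.

To describe equilibria, one price per receiver is enough. A *state* is a pair $(\mathbf p,\mathbf w)$ with $\mathbf w\in\mathcal W$ and $p_k,s_k>0$ for all $k$. To each state we attach the affine functions

$$g_k(\mathbf v)=\frac{D_k}{s_k}\,s_k(\mathbf v)-B_k+\sum_\ell\frac{p_\ell}{p_k}\Big(E_{k\ell}-\mathrm{Re}\{\bar x_{k\ell}\,x_{k\ell}(\mathbf v)\}\Big). \tag{10}$$

Every term of the last sum is nonnegative for $\mathbf v\in\mathcal W_k$. At $\mathbf v=\mathbf w_k$,

$$p_kg_k(\mathbf w_k)=\sum_\ell p_\ell(E_{k\ell}-|x_{k\ell}|^2)-p_k\sum_\ell(E_{\ell k}-|x_{\ell k}|^2)$$

is the income of link $k$ minus its expenditure. Hence every state satisfies Walras' law,

$$\sum_kp_k\,g_k(\mathbf w_k)=0. \tag{11}$$

**Proposition 1.** A profile $\mathbf w$ is an equilibrium profile if and only if it belongs to a state $(\mathbf p,\mathbf w)$ with

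$$g_k(\mathbf v)\le0\qquad\text{for all }k\text{ and all }\mathbf v\in\mathcal W_k. \tag{12}$$

The allocation is then $c_{k\ell}=|x_{k\ell}|^2$. Moreover, there are equilibrium prices $\pi_{k\ell}\ge p_\ell$, with equality whenever $r_{k\ell}>0$, such that for all $\|\mathbf v\|\le1$,

$$\frac{p_k|\mathbf h_{kk}^H\mathbf v|^2}{\phi_k(\mathbf w)}+\sum_\ell\pi_{k\ell}\big(E_{k\ell}-|x_{k\ell}(\mathbf v)|^2\big)\le p_kB_k. \tag{13}$$

*Proof:* See Appendix A. ∎

We call a state satisfying (12) an *equilibrium state*, and a good with $r_{k\ell}>0$ *traded*.

### B. Monotonicity of the Market

We represent a state by the coordinates

$$\theta=(a_k,\ a_k\mathbf w_k)_{k=1}^K,\qquad a_k=\sqrt{p_k}.$$

Define the vector field $V=(V_1,\dots,V_K)$ by

$$V_k(\theta)=\frac1{a_k}\Big(\sum_\ell p_\ell E_{k\ell}-p_kB_k,\ \ \frac{p_kD_k}{s_k}\mathbf h_{kk}-\sum_\ell p_\ell\mathbf h_{k\ell}\mathbf h_{k\ell}^H\mathbf w_k\Big). \tag{14}$$

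Primes will denote the quantities of a second state $\theta'$. By (10) and (11),

$$\langle V(\theta),\theta'\rangle=\sum_ka_ka_k'\,g_k(\mathbf w_k'),\qquad \langle V(\theta),\theta\rangle=0. \tag{15}$$

Finally, collect the noise and interference amplitudes at receiver $k$, relative to its signal, in the vector

$$\mathbf e_k=\mathbf e_k(\mathbf w)=\frac1{s_k}\big(\sigma_k,\ (x_{\ell k})_{\ell\ne k}\big),\qquad \|\mathbf e_k\|^2=\frac{D_k}{s_k^2}. \tag{16}$$

**Theorem 1.** For any two states, put $\Gamma_{k\ell}=E_{k\ell}-\mathrm{Re}\{\bar x_{k\ell}x'_{k\ell}\}$. Then $\Gamma_{k\ell}\ge0$ and

$$\langle V(\theta),\theta'\rangle+\langle V(\theta'),\theta\rangle=\sum_ka_ka_k's_ks_k'\,\|\mathbf e_k-\mathbf e_k'\|^2+\sum_{k\ne\ell}\Gamma_{k\ell}\,\frac{(a_\ell a_k'-a_\ell'a_k)^2}{a_ka_k'}. \tag{17}$$

In particular, $\langle V(\theta)-V(\theta'),\theta-\theta'\rangle\le0$, so $-V$ is monotone.

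*Proof:* Both $|x_{k\ell}|$ and $|x'_{k\ell}|$ are at most $\sqrt{E_{k\ell}}$, which gives $\Gamma_{k\ell}\ge0$. By (10) and (15), the left side of (17) equals

$$\sum_ka_ka_k'\Big(D_k\frac{s_k'}{s_k}+D_k'\frac{s_k}{s_k'}-2B_k\Big)+\sum_{k\ne\ell}\Gamma_{k\ell}\Big(a_\ell^2\frac{a_k'}{a_k}+a_\ell'^2\frac{a_k}{a_k'}\Big).$$

The last bracket equals

$$2a_\ell a_\ell'+\frac{(a_\ell a_k'-a_\ell'a_k)^2}{a_ka_k'}.$$

Its second part gives the second sum in (17). We assign the first part, $2a_\ell a'_\ell\Gamma_{k\ell}$, to receiver $\ell$. The total coefficient of $a_ka_k'$ is then

$$D_k\frac{s_k'}{s_k}+D_k'\frac{s_k}{s_k'}-2\Big(B_k-\sum_\ell\Gamma_{\ell k}\Big).$$

Now

$$B_k-\sum_\ell\Gamma_{\ell k}=\sigma_k^2+\sum_\ell\mathrm{Re}\{\bar x_{\ell k}x'_{\ell k}\}=s_ks_k'\,\mathrm{Re}\,\mathbf e_k^H\mathbf e_k'.$$

Together with (16), this shows that the coefficient is $s_ks_k'\|\mathbf e_k-\mathbf e_k'\|^2$, which proves (17). Monotonicity follows from the second equation in (15). ∎

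### C. Walrasian Equilibrium

We confine the states to a compact set. Let $\hat s_k=\max_{\mathbf v\in\mathcal W_k}s_k(\mathbf v)>0$, and let $\Delta\le K-1$ be the diameter of the graph of goods. Put

$$\tau=\min_k\frac{\sigma_k^2}{2B_k},\qquad \kappa=\min\Big\{\frac12,\ \min_{\text{goods }(k,\ell)}\frac{E_{k\ell}}{2B_k}\Big\},\qquad a_0=\kappa^{\Delta}. \tag{18}$$

Let $\Theta=\prod_k\Theta_k$, where

$$\Theta_k=\{(a,a\mathbf v):\ a_0\le a\le1,\ \mathbf v\in\mathcal W_k,\ s_k(\mathbf v)\ge\tau\hat s_k\}. \tag{19}$$

Each $\Theta_k$ is a truncated cone over a compact convex set, so $\Theta$ is compact and convex. The field $V$ is smooth on a neighborhood of $\Theta$.

**Lemma 1.** A point $\theta\in\Theta$ is an equilibrium state if

$$\langle V(\theta),\theta'-\theta\rangle\le0\qquad\text{for all }\theta'\in\Theta. \tag{20}$$

*Proof:* See Appendix B. ∎

**Theorem 2.** Under Assumption 1, a Walrasian equilibrium exists. All equilibria have the same allocation and the same SINRs. Each equilibrium beamforming vector is unique up to a component orthogonal to all channels of its transmitter. If every good is traded, the prices are unique up to a common factor.

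*Proof:* A variational inequality with a continuous field on a nonempty compact convex set has a solution [23]. Existence therefore follows from Lemma 1 and Proposition 1.

Let $\theta$ and $\theta'$ be any two equilibrium states, not necessarily in $\Theta$. By (12) and (15), the left side of (17) is nonpositive. Every term on the right must vanish, so $\mathbf e_k=\mathbf e_k'$ for all $k$. The first coordinate gives $s_k=s_k'$, and the others then give $x_{\ell k}=x'_{\ell k}$. This proves the claims on the allocation, the SINRs and the beamforming vectors.

For a traded good, $\Gamma_{k\ell}=r_{k\ell}>0$, so $p_\ell/p_k=p'_\ell/p'_k$. Appendix A shows that every equilibrium yields an equilibrium state with $\pi_{k\ell}=p_\ell$ on traded goods. The last claim follows because the graph is connected. ∎

From now on, $\theta^*\in\Theta$ is an equilibrium state, with profile $\mathbf w^*$ and SINRs $\phi_k^*$. The next result applies the classical welfare argument to (13).

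**Theorem 3.** Under Assumption 1, $\mathbf w^*$ lies in the core. Furthermore:

(a) With Nash endowments, $\phi^*_k\ge\phi_k^{\rm NE}$ for all $k$.

(b) With full endowments, $\mathbf w^*$ is Pareto optimal in $\Phi$ and lies in the $\alpha$-core.

(c) With any endowments, $\mathbf w^*$ is Pareto optimal in $\Phi$ if every good is traded. For fixed channels and endowments, this is the case at all sufficiently small noise powers, provided that every transmitter has a zero forcing vector with nonzero direct gain.

*Proof:* Suppose that $\mathcal C$ blocks $\mathbf w^*$, and put $r'_{k\ell}=E_{k\ell}-|x_{k\ell}(\mathbf v_k)|^2\ge0$ for $k\in\mathcal C$. The denominator in (6) is $B_k-\sum_{\ell\in\mathcal C\setminus\{k\}}r'_{\ell k}$. From (6), (13) and $\pi_{k\ell}\ge p_\ell$ we obtain

$$\sum_\ell p_\ell r'_{k\ell}\le p_k\sum_{\ell\in\mathcal C\setminus\{k\}}r'_{\ell k},\qquad k\in\mathcal C,$$

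with at least one strict inequality. Summing over $\mathcal C$ gives $\sum_{k\in\mathcal C,\,\ell\notin\mathcal C}p_\ell r'_{k\ell}<0$, a contradiction.

Part (a) is the case of a single link using MRT. Part (b) follows from the remark after (6), with the coalition of all links giving Pareto optimality.

If every good is traded, then $\pi_{k\ell}=p_\ell$. The argument for the coalition of all links then needs no sign condition on $r'_{k\ell}$, so it covers all vectors in the unit balls.

Finally, let $\mathbf z_k$ be a unit zero forcing vector with $s_k(\mathbf z_k)>0$. Summing $p_kg_k(\mathbf z_k)\le0$ at $\theta^*$ gives

$$\sum_kp_kD_k\frac{s_k(\mathbf z_k)}{s_k}\le\sum_kp_k\sigma_k^2.$$

Here $s_k\le\|\mathbf h_{kk}\|$ and $a_0^2\le p_k\le1$, and $a_0$ does not decrease when the noise decreases. Hence all $D_k$ tend to zero with the noise powers. Eventually $|x_{\ell k}|^2<E_{\ell k}$ for every good. ∎

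### D. Coordination Mechanisms

We measure accuracy by the distance to the exact equilibrium. A profile $\mathbf w\in\mathcal W$ with all $s_k>0$ is *$\epsilon$-accurate* if

$$\|\mathbf e_k(\mathbf w)-\mathbf e_k(\mathbf w^*)\|\le\epsilon\,\|\mathbf e_k(\mathbf w^*)\|\qquad\text{for all }k.$$

By (16), this implies $\phi_k(\mathbf w)\ge\phi_k^*/(1+\epsilon)^2$ for every link. For $0<\epsilon<1$, put

$$\delta=a_0^2\,\tau\,\sigma^2\epsilon^2,\qquad B=\sum_kB_k. \tag{21}$$

**Lemma 2.** Let $\theta^1,\dots,\theta^T\in\Theta$, and let $\omega_n\ge0$ sum to one. If $\sum_n\omega_n\langle V(\theta^n),\theta^*\rangle\le\delta$, then $\sum_n\omega_n\mathbf w^n$ is $\epsilon$-accurate.

*Proof:* Since $\langle V(\theta^*),\theta^n\rangle\le0$, Theorem 1 gives, for each $k$,

$$a_0^2s_k^*\sum_n\omega_ns_k^n\|\mathbf e_k^n-\mathbf e_k^*\|^2\le\delta.$$

The averaged profile lies in $\mathcal W$ and satisfies

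$$s_k=\sum_n\omega_ns_k^n\ge\tau s_k^*,\qquad \mathbf e_k=\sum_n\frac{\omega_ns_k^n}{s_k}\,\mathbf e_k^n.$$

Jensen's inequality yields $a_0^2\tau(s_k^*)^2\|\mathbf e_k-\mathbf e_k^*\|^2\le\delta$. The claim follows from $\|\mathbf e_k^*\|^2\ge\sigma^2/(s_k^*)^2$. ∎

Table I summarizes the three mechanisms. In the first two, link $k$ uses its outgoing channels, its endowments, $B_k$, agreed constants, and the value $D_k$ measured by its receiver.

**Table I. Information used by the coordination mechanisms.**

| Mechanism | Known to the arbitrator | Sent by each link |
|---|---|---|
| Local adjustment | No arbitrator | One price per round, to its interferers |
| Price search | $K,a_0,\tau,\sigma^2,B$ | Two real numbers per round |
| One-shot | All channels, endowments and noise powers | Its data, once |

*1) Local adjustment:* Link $k$ can evaluate $V_k$ from its local information and the prices of the receivers it disturbs. Let $\Pi_k$ be the Euclidean projection onto $\Theta_k$. All links simultaneously take a trial step, measure again, and take the actual step:

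$$\tilde\theta_k^n=\Pi_k\big(\theta_k^n+\eta V_k(\theta^n)\big),\qquad \theta_k^{n+1}=\Pi_k\big(\theta_k^n+\eta V_k(\tilde\theta^n)\big). \tag{22}$$

**Theorem 4.** Let Assumption 1 hold, let $\Lambda$ be a Lipschitz constant of $V$ on $\Theta$, and let $0<\eta<1/\Lambda$. From every starting point in $\Theta$, the prices and beamforming vectors in (22) converge to an equilibrium state. The average of the first $T$ trial profiles is $\epsilon$-accurate once $T\ge5K/(2\eta\delta)$.

*Proof:* Iteration (22) is the extragradient method for $-V$, which is monotone by Theorem 1. For a monotone $\Lambda$-Lipschitz field on a compact convex set and $\eta<1/\Lambda$, the iterates converge to a solution of the variational inequality [18]. By Lemma 1, the limit is an equilibrium state.

The method also satisfies [19]

$$2\eta\langle V(\tilde\theta^n),\theta-\tilde\theta^n\rangle\le\|\theta^n-\theta\|^2-\|\theta^{n+1}-\theta\|^2,\qquad\theta\in\Theta.$$

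Put $\theta=\theta^*$, use (15), and sum over $n$. The squared diameter of $\Theta$ is at most $5K$, so Lemma 2 applies with equal weights. ∎

*2) Price search:* The second mechanism is the $K$-user counterpart of the bisection in [1]. The arbitrator searches the polytope

$$\mathcal X=\{\xi=(a_k,u_k)_{k=1}^K:\ a_0\le a_k\le1,\ \tau a_k\le u_k\le a_k\}\subset\mathbb R^{2K}.$$

At an interior point $\xi$, it announces the prices $p_k=a_k^2$ and the signal levels $t_k=u_k/a_k$. Transmitter $k$ chooses a cheapest vector that reaches its level:

$$\mathbf w_k\in\arg\min\Big\{\tfrac12\sum_\ell p_\ell|x_{k\ell}(\mathbf v)|^2:\ \mathbf v\in\mathcal W_k,\ s_k(\mathbf v)=t_k\hat s_k\Big\}. \tag{23}$$

The optimal value is a finite convex function of $t_k\in[-1,1]$. Since $0<t_k<1$, it has a subgradient $\mu_k$ at $t_k$. After measuring $D_k$, link $k$ reports

$$\beta_k=g_k(\mathbf w_k),\qquad \zeta_k=\frac{D_k}{t_k}-\frac{\mu_k}{p_k}.$$

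From the reports, the arbitrator forms the linear function

$$L_\xi(\xi')=\sum_ka_k\big[\beta_ka_k'+\zeta_k(u_k'-t_ka_k')\big]. \tag{24}$$

**Algorithm 1** (price search in dimension $d=2K$).

1. Start with the ball of radius $\sqrt d$ about the origin as the ellipsoid, and with $\mathcal P=[-1,1]^d$.
2. Perform $T$ central-cut ellipsoid steps. At the current center $\xi$:
   - If $\xi$ is not interior to $\mathcal X$, take a closed half-space that contains $\mathcal X$ and does not have $\xi$ in its interior. Intersect $\mathcal P$ with it, and cut in its direction.
   - Otherwise, query the links, store $L_\xi$, and keep the side $L_\xi\ge0$. If $L_\xi$ is identically zero, stop and use the current profile.
3. By linear programming, find convex weights $\omega_n$ on the stored functions $L_n$ that minimize $\max_{\mathcal P}\sum_n\omega_nL_n$.
4. Announce the weights. Transmitter $k$ uses $\sum_n\omega_n\mathbf w_k^n$.

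**Theorem 5.** Under Assumption 1, with exact solutions of (23) and exact reports, Algorithm 1 returns an $\epsilon$-accurate profile whenever

$$T>8K^2\ln\!\big(6\sqrt{2K}\,(1+B/\delta)\big). \tag{25}$$

*Proof:* See Appendix C. ∎

The bound (25) involves neither the number of antennas nor the channel vectors, except through the endowments.

*3) One-shot computation:* With full information, the result holds in the bit model of computation.

**Theorem 6.** Let Assumption 1 hold. Suppose that the noise powers, the endowments, and the real and imaginary parts of the channels are rational. Then an $\epsilon$-accurate profile can be computed in time polynomial in the input length and $\log(1/\epsilon)$. Both $K$ and $N$ are part of the input.

*Proof:* See Appendix D. ∎

This has consequences for the beamforming game that do not refer to a market.

**Corollary 1.** For rational channels and noise powers, each of the following profiles can be computed in time polynomial in the input length and $\log(1/\epsilon)$.

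(a) Without Assumption 1: a profile $\mathbf w$ such that no coalition can guarantee every member $k$ more than $(1+\epsilon)\phi_k(\mathbf w)$ against all choices of the outsiders.

(b) If the Nash endowments satisfy Assumption 1: a profile $\mathbf w$ with all of the following properties.

- $(1+\epsilon)\phi_k(\mathbf w)\ge\phi_k^{\rm NE}$ for every $k$.
- No coalition that stays within its MRT interference levels, with outsiders using MRT, improves all its members by more than the factor $1+\epsilon$.
- No point of $\Phi$ improves all links by more than the factor $1+\epsilon$.

*Proof:* See Appendix D. ∎

## V. Discussion and Illustrations

### A. Failure of the Classical Conditions for Three Links

Take $K=3$, $N=2$, $\sigma_k^2=0.2$, and $\mathbf h_{kk}=(1,0)^T$ for all $k$. Let $\mathbf h_{23}=\mathbf h_{32}=\mathbf 0$ and

$$\mathbf h_{12}=(1,0)^T,\quad\mathbf h_{13}=(1,1)^T,\quad\mathbf h_{21}=(\sqrt{0.7},f_2)^T,\quad\mathbf h_{31}=(\sqrt{1.1},f_3)^T.$$

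The Nash endowments are $E_{12}=E_{13}=1$, $E_{21}=0.7$ and $E_{31}=1.1$. Thus $(B_1,B_2,B_3)=(2,1.2,1.2)$. Let $\boldsymbol\pi^*$ price all four goods at one, so that $(m_1,m_2,m_3)=(0,0.5,0.1)$.

For $k=2,3$, the demand (9) gives

$$c_{k1}=\frac{E_{k1}m_k^2}{(m_k+f_k^2)^2+E_{k1}f_k^2}.$$

This decreases from $E_{k1}$ to $0$ as $f_k$ runs over $[0,\infty)$. Fix $f_k$ so that $c_{k1}=0.1$. Link 2 then sells and buys $0.6$ units, and link 3 sells and buys one unit.

For link 1, the ratio (8) is $|v_1|^2/(|v_1|^2+|v_1+v_2|^2)$. One maximizer is $\mathbf v=\sqrt{0.4}\,(1,-1)^T$. With it, link 1 sells $0.6$ units of good $(1,2)$ and one unit of good $(1,3)$, and buys $1.6$ units. All markets clear, so $\boldsymbol\pi^*$ is an equilibrium price vector.

Now vary only $\pi_{12}$ and $\pi_{13}$, keeping them near one with $\pi_{12}+\pi_{13}<2$. Then $m_1>0$, and by (9) link 1 demands the unit vector proportional to $(2-\pi_{12},\,-\pi_{13})^T$.

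*Gross substitutability fails.* At $\pi_{12}=1$ we have $c_{12}=1/(1+\pi_{13}^2)$, while the demand of link 2 does not depend on $\pi_{13}$. Raising the price of good $(1,3)$ therefore lowers the total demand for good $(1,2)$.

*The revealed preference inequality fails.* The convergence argument for tâtonnement in [7] uses $\boldsymbol\pi^*\cdot\mathbf z(\boldsymbol\pi)\ge0$, where $\mathbf z$ is the excess demand. Take $\pi_{12}=1+t$ and $\pi_{13}=1-2t$. As $t\downarrow0$, we have $z_{12}\to0.5+0.6-1=0.1$ and $z_{13}\to0$. Since $\boldsymbol\pi\cdot\mathbf z(\boldsymbol\pi)=0$,

$$\boldsymbol\pi^*\cdot\mathbf z(\boldsymbol\pi)=-tz_{12}+2tz_{13}=-0.1\,t+o(t).$$

The inequality thus fails arbitrarily close to the equilibrium. Theorem 1 still applies, because it treats the beamforming vectors as coordinates alongside the prices.

### B. Scope of the Results

The proofs of Proposition 1 and Theorems 1, 2, 4 and 5 remain valid if the unit ball is replaced by a compact, convex, phase-invariant neighborhood of the origin inside it. They therefore also cover per-antenna power limits and positive interference limits at primary receivers.

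Nonnegative holdings enter Theorem 1 through $\Gamma_{k\ell}\ge0$. We make no claim for markets in which a transmitter may end up exceeding its endowment.

For two links, the box with Nash endowments contains the whole Pareto boundary [3]. For more links, we prove Pareto optimality of that equilibrium within the box, and in all of $\Phi$ under the condition of Theorem 3(c). Corollary 1(b) covers the remaining cases by a further improvement step, which gives approximate weak Pareto optimality.

As in [1], the links take prices as given and follow the protocol. Strategic misreporting is not considered.

## VI. Conclusions

A strongly connected MISO interference network, with positive rights on all nonzero cross channels and nonnegative holdings, has exactly one Walrasian allocation for any number of links. This allocation lies in the core defined by the endowments. Although the goods are not gross substitutes, the market is monotone in coordinates that combine prices and beamforming vectors. The equilibrium can therefore be approached by local adjustment, by an arbitrator with two reports per link and round, or by a polynomial-time computation.

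## Appendix A: Proof of Proposition 1

*Necessity.* Consider an equilibrium with profile $\mathbf w$. The endowment of each consumer has positive utility, so $s_k>0$. All prices are positive, since consumer $k$ would gain from slightly more of any free incoming good.

Let $p_k$ be the lowest price of an incoming good of $k$. Then $\pi_{\ell k}\ge p_k$. Equality holds if $r_{\ell k}>0$, since otherwise switching to the cheapest good would raise the utility. Similarly $c_{k\ell}=|x_{k\ell}|^2$, since unused rights could be sold to buy incoming ones. Thus $(\mathbf p,\mathbf w)$ is a state, and $U_k=\phi_k(\mathbf w)=s_k^2/D_k$.

Let $\mathbf v\in\mathcal W_k$ with $s_k(\mathbf v)>0$, and put

$$R(\mathbf v)=\sum_\ell\frac{p_\ell}{p_k}\big(E_{k\ell}-|x_{k\ell}(\mathbf v)|^2\big)\ge0.$$

Since $\pi_{k\ell}\ge p_\ell$, consumer $k$ can afford to use $\mathbf v$ and buy any amount $R\in[0,R(\mathbf v)]$ with $R<B_k$. Optimality gives $s_k(\mathbf v)^2\le\phi_k(\mathbf w)(B_k-R)$ for all such $R$. This forces $R(\mathbf v)<B_k$, and hence

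$$q_k(\mathbf v):=\frac{s_k(\mathbf v)^2}{\phi_k(\mathbf w)}-B_k+R(\mathbf v)\le0.$$

We have $q_k(\mathbf w_k)=g_k(\mathbf w_k)$. By (11), these nonpositive numbers are all zero. So $\mathbf w_k$ is a local maximizer of $q_k$ on the convex set $\mathcal W_k$. For any $\mathbf v\in\mathcal W_k$, the derivative of $q_k$ at $\mathbf w_k$ in direction $\mathbf v-\mathbf w_k$ is $2(g_k(\mathbf v)-g_k(\mathbf w_k))=2g_k(\mathbf v)$. It is nonpositive, which proves (12).

*Sufficiency.* Suppose that (12) holds. By (11), $g_k(\mathbf w_k)=0$, so $\mathbf w_k$ maximizes $g_k$ on $\mathcal W_k$. The origin satisfies the constraints for all goods strictly. Hence there are multipliers $\nu_{k\ell}\ge0$, with $\nu_{k\ell}(E_{k\ell}-|x_{k\ell}|^2)=0$, such that $\mathbf w_k$ maximizes

$$p_kg_k(\mathbf v)+\tfrac12\sum_\ell\nu_{k\ell}\big(E_{k\ell}-|x_{k\ell}(\mathbf v)|^2\big)$$

on the unit ball. Put $\pi_{k\ell}=p_\ell+\nu_{k\ell}$ and $m_k=p_kB_k-\sum_\ell\pi_{k\ell}E_{k\ell}$. The first-order condition reads

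$$\frac{p_kD_k}{s_k}\,s_k(\mathbf v)\le m_k+\sum_\ell\pi_{k\ell}\,\mathrm{Re}\{\bar x_{k\ell}x_{k\ell}(\mathbf v)\},\qquad\|\mathbf v\|\le1, \tag{26}$$

with equality at $\mathbf w_k$. Taking $\mathbf v=\mathbf 0$ and $\mathbf v=\mathbf w_k$ gives

$$m_k\ge0,\qquad p_kD_k=m_k+\sum_\ell\pi_{k\ell}|x_{k\ell}|^2. \tag{27}$$

By (27) and the Cauchy–Schwarz inequality, the right side of (26) is at most $(p_kD_k)^{1/2}\big(m_k+\sum_\ell\pi_{k\ell}|x_{k\ell}(\mathbf v)|^2\big)^{1/2}$. Rotating the phase of $\mathbf v$ and squaring yields

$$\frac{p_kD_k}{s_k^2}|\mathbf h_{kk}^H\mathbf v|^2\le m_k+\sum_\ell\pi_{k\ell}|x_{k\ell}(\mathbf v)|^2. \tag{28}$$

At $\mathbf v=\mathbf w_k$ this gives $|\mathbf h_{kk}^H\mathbf w_k|\le s_k$. Hence $\mathbf h_{kk}^H\mathbf w_k=s_k$, and (28) is (13).

Take any affordable bundle of consumer $k$, with maximizer $\mathbf v$ in (4). By (7) and (13),

$$p_k\sum_\ell r_{\ell k}\le\sum_\ell\pi_{\ell k}r_{\ell k}\le\sum_\ell\pi_{k\ell}\big(E_{k\ell}-|x_{k\ell}(\mathbf v)|^2\big)\le p_kB_k-\frac{p_k|\mathbf h_{kk}^H\mathbf v|^2}{\phi_k(\mathbf w)}.$$

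Its utility is therefore at most $\phi_k(\mathbf w)$.

The allocation $c_{k\ell}=|x_{k\ell}|^2$, $r_{k\ell}=E_{k\ell}-c_{k\ell}$ attains this utility with $\mathbf w_k$. By complementary slackness, the purchases of $k$ cost $p_k(B_k-D_k)$. By (27), this equals its proceeds. The bundles are thus affordable and optimal. ∎

## Appendix B: Proof of Lemma 1

Since $\Theta$ is a product, (15) and (20) imply that $(a_k,\mathbf w_k)$ maximizes $a\,g_k(\mathbf v)$ over $a\in[a_0,1]$ and $\mathbf v$ in

$$\mathcal W_k^\tau=\{\mathbf v\in\mathcal W_k:\ s_k(\mathbf v)\ge\tau\hat s_k\}.$$

Hence $\beta_k:=g_k(\mathbf w_k)$ is the maximum of $g_k$ on $\mathcal W_k^\tau$. Also, $\beta_k>0$ forces $a_k=1$, and $\beta_k<0$ forces $a_k=a_0$.

We first show that all $\beta_k$ vanish. Let $\hat{\mathbf v}_k\in\mathcal W_k$ attain $\hat s_k$. The vector $\tau\hat{\mathbf v}_k$ lies in $\mathcal W_k^\tau$, and $\tau\le1/2$. So for every good $(k,\ell)$,

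$$\beta_k\ge g_k(\tau\hat{\mathbf v}_k)\ge-B_k+\frac{p_\ell E_{k\ell}}{2p_k}.$$

Thus $\beta_k\le0$ implies $p_k\ge\kappa p_\ell$.

If some $\beta_k$ is nonzero, (11) gives links $i,j$ with $\beta_i<0<\beta_j$. Follow a shortest path from $i$ to $j$ up to the first link with positive $\beta$. That link has price one, so $p_i\ge\kappa^\Delta=a_0$. But $p_i=a_0^2<a_0$, a contradiction.

Next,

$$0\ge g_k(\hat{\mathbf v}_k)\ge\frac{D_k\hat s_k}{s_k}-B_k,$$

so $s_k\ge\sigma_k^2\hat s_k/B_k\ge2\tau\hat s_k$. The signal constraint in $\mathcal W_k^\tau$ is therefore inactive at $\mathbf w_k$. Since $g_k$ is affine and $\mathcal W_k$ is convex, $\mathbf w_k$ maximizes $g_k$ on all of $\mathcal W_k$. This is (12). ∎

## Appendix C: Proof of Theorem 5

We use the following form of the accuracy certificates of [20].

**Lemma 3.** Let $\mathcal X\subset[-1,1]^d$ be any compact convex set of positive volume. Suppose that each interior point $\xi$ has a linear function $L_\xi$ with $L_\xi(\xi)=0$ and $L_\xi\ge-B$ on $\mathcal X$. Put $\rho=\delta/(\delta+B)$. Once the ellipsoid in Algorithm 1 has volume below $\rho^d\,\mathrm{vol}\,\mathcal X$, Step 3 gives $\sum_n\omega_nL_n\le\delta$ on $\mathcal X$.

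*Proof:* We have $\mathcal X\subseteq\mathcal P$, and the ellipsoid contains every point of $\mathcal P$ at which all stored functions are nonnegative. By the volume bound, at least one function has been stored.

Suppose that some $\xi'\in\mathcal P$ has $L_n(\xi')\ge\delta$ for all $n$. On the set $(1-\rho)\xi'+\rho\mathcal X\subseteq\mathcal P$, every $L_n$ is at least $(1-\rho)\delta-\rho B=0$. This set has volume $\rho^d\,\mathrm{vol}\,\mathcal X$ and lies in the ellipsoid, which is impossible. Hence $\max_{\mathcal P}\min_nL_n<\delta$, and linear programming duality gives the weights. ∎

We now check the hypotheses for (24). Let $\theta\in\Theta$ be the state formed by the announced prices and the vectors (23). By (11), $L_\xi(\xi)=\sum_kp_k\beta_k=0$.

Since $\mu_k$ is a subgradient, $\mathbf w_k$ minimizes $\frac12\sum_\ell p_\ell|x_{k\ell}(\mathbf v)|^2-\mu_ks_k(\mathbf v)/\hat s_k$ on $\mathcal W_k$. The first-order condition is

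$$\sum_\ell p_\ell\,\mathrm{Re}\{\bar x_{k\ell}(x_{k\ell}(\mathbf v)-x_{k\ell})\}\ge\mu_k\Big(\frac{s_k(\mathbf v)}{\hat s_k}-t_k\Big),\qquad\mathbf v\in\mathcal W_k.$$

Inserting this into (10) gives

$$g_k(\mathbf v)\le\beta_k+\zeta_k\Big(\frac{s_k(\mathbf v)}{\hat s_k}-t_k\Big).$$

The map $\theta'\mapsto\xi'=(a_k',\,a_k's_k'/\hat s_k)_k$ sends $\Theta$ onto $\mathcal X$. By (15) and $g_k(\mathbf w'_k)\ge-B_k$,

$$L_\xi(\xi')\ge\langle V(\theta),\theta'\rangle\ge-B. \tag{29}$$

So the hypotheses of Lemma 3 hold.

Each factor of $\mathcal X$ has area $(1-\tau)(1-a_0^2)/2\ge3/16$, so $\mathrm{vol}\,\mathcal X\ge3^{-d}$. The initial ball has volume at most $(2\sqrt d)^d$, and each step multiplies the volume by at most $e^{-1/(2d)}$ [21, Sec. 3.1]. Therefore $T>2d^2\ln(6\sqrt d/\rho)$ steps suffice, which is (25).

Applying (29) with $\theta'=\theta^*$ gives $\sum_n\omega_n\langle V(\theta^n),\theta^*\rangle\le\delta$. If the algorithm stops at a zero function, the same bound holds for that single state. Lemma 2 completes the proof. ∎

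## Appendix D: Proofs of Theorem 6 and Corollary 1

*Theorem 6.* The numbers in (18) are rational and of polynomial length, but $\hat s_k$ may be irrational. Choose a positive rational multiple $\mathbf v_k$ of $\mathbf h_{kk}$, of polynomial length, with $2\mathbf v_k\in\mathcal W_k$. Replace the threshold $\tau\hat s_k$ in (19) by $b_k=\tau s_k(\mathbf v_k)$, and call the resulting set $\Theta'$.

Then $\Theta'\supseteq\Theta$, so $\theta^*\in\Theta'$. The proof of Lemma 2 applies to states in $\Theta'$ if $\tau$ in (21) is replaced by a positive rational $\tau'\le\min_kb_k/\|\mathbf h_{kk}\|$. We take $\tau'$ of polynomial length.

Run Algorithm 1 on $\Theta'\subset[-1,1]^d$, with $d=K(2N+1)$ and $L_\theta=\langle V(\theta),\cdot\rangle$. The hypotheses of Lemma 3 follow from (15) and the second inequality in (29), which holds on $\Theta'$ as well. Three observations bound the running time.

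1. The field $V$ is a rational function of $\theta$ and of the input. It can be evaluated exactly in polynomial time.
2. Each constraint of $\Theta'$ on a block $(a,\mathbf y)$ is linear or has the form $Q(\mathbf y)/a-ca\le0$. Here $Q$ is a positive semidefinite rational quadratic form and $c>0$ is rational. These functions are convex for $a>0$ and have rational gradients. Testing the bounds on $a$ first, we obtain exact interior tests and separating half-spaces.
3. Each $\mathcal W_k$ contains a ball about the origin of radius $2^{-\mathrm{poly}}$. Since $a_0,\tau\le1/2$, the set $\Theta'$ contains a ball of radius $2^{-\mathrm{poly}}$ about the state with $a_k=3/4$ and $\mathbf w_k=\mathbf v_k$.

The finite-precision ellipsoid method [21, Sec. 3.2] uses numbers of polynomial length. It retains all points of the initial ball that satisfy the cuts, and it multiplies the volume by at most $e^{-1/(5d)}$ per step. The volume required by Lemma 3 is therefore reached after polynomially many steps. Step 3 is then a rational linear program of polynomial size. By Lemma 2, the averaged profile is $\epsilon$-accurate. ∎

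*Corollary 1(a).* Use full endowments, and split the graph of goods into strongly connected components. Treat each component $\mathcal T$ as its own economy, with noise powers $\sigma_k^2+\sum_{\ell\notin\mathcal T}E_{\ell k}$. Apply Theorem 6 with accuracy $\epsilon/3$ to each component with at least two links. A single link uses a rational approximation of MRT that loses at most the factor $1+\epsilon$.

In the combined profile, $(1+\epsilon)\phi_k(\mathbf w)$ is at least the equilibrium SINR of $k$ in its component. Suppose that a coalition $\mathcal C$ guarantees all its members more than $(1+\epsilon)\phi_k(\mathbf w)$. Since the components form an acyclic graph, some component $\mathcal T$ meets $\mathcal C$ and receives no arc from $\mathcal C\setminus\mathcal T$. Then $\mathcal C\cap\mathcal T$ blocks the equilibrium of $\mathcal T$. This contradicts Theorem 3, or the optimality of MRT if $\mathcal T$ is a single link.

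*Corollary 1(b).* Apply Theorem 6 with Nash endowments and accuracy $\epsilon'=\epsilon/7$, and call the result $\mathbf w^0$. Consider the weighted max-min problem

$$t^*=\max_{\|\mathbf w_k\|\le1}\ \min_k\frac{\phi_k(\mathbf w)}{\phi_k(\mathbf w^0)}\ \ge1.$$

Bisection with second-order cone programs finds a profile $\mathbf w$ of value at least $t^*/(1+\epsilon')$ in polynomial time [12]. By the definition of $t^*$, no profile improves all links over $\mathbf w$ by more than the factor $1+\epsilon'$. Moreover,

$$\phi_k(\mathbf w)\ge\frac{\phi_k^*}{(1+\epsilon')^3}\ge\frac{\phi_k^*}{1+\epsilon}.$$

The first two properties now follow from Theorem 3. ∎
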